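# Dynamic Strong Rules for Sparsity Enforcing Penalties: the Unit Slope Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression solvers save time by setting aside variables that are expected to vanish. The *strong rule* does so on the premise that correlations with the residual vary with slope at most one along the regularization path. This premise can fail, and the rule is regarded as a heuristic. We ask what happens when the rule is made *dynamic*, that is, applied repeatedly at a fixed regularization parameter, with the current rescaled residual in place of the previous dual solution. We show that the unit slope is exactly a critical value. With slope $c$, the worst-case suboptimality after $k$ rounds is of order $c^{-2k}$ for $c>1$ and, up to logarithmic factors, $k^{-3}$ for $c=1$ and $k^{-1}$ for every $c<1$. The upper bounds hold for every design, smooth convex loss and group-decomposable norm, and the lower bounds are attained by Lasso problems. The same argument shows that the coefficients wrongly discarded by the classical strong rule have a total norm of at most half the increase in the norm of the solution.

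## 1. Introduction

The solutions of the Lasso (Tibshirani, 1996) and of its grouped and logistic variants usually involve few of the available features. Fast solvers therefore work mostly on a small set of variables and visit the whole design matrix as rarely as possible.

Our objective is to determine how many such visits are needed when this set is chosen by the strong rule.

The *safe rules* of El Ghaoui et al. (2012) only remove variables that provably vanish at the optimum. Bonnefoy et al. (2015) made them dynamic. The Gap Safe rules of Ndiaye et al. (2017) then merged the sequential and dynamic versions, by rescaling the current residual into a dual feasible point.

The *strong rules* of Tibshirani et al. (2012) can make mistakes, which are repaired by checking the KKT conditions and solving again. They are known to be safe for the Lasso when $(X^\top X)^{-1}$ is diagonally dominant, a condition that excludes $p>n$. Ndiaye et al. (2017, Section 4.6.4) point out their reliance on a slope assumption and on an exact previous solution. Accordingly, they use them only once per regularization parameter, in a *strong warm start*.

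Yet the rescaling that makes safe rules dynamic also applies to this warm start. The residual is divided by its largest correlation $\alpha$, and $\alpha$ can play the part of the previous regularization parameter. The warm start can then be repeated, keeping no record of earlier active sets. Does it solve the problem on its own, how fast, and does the unit slope matter? To our knowledge these questions have not been considered. We obtain the following answers:

- With slope $c$, each round divides the norm of the wrongly discarded coefficients by at least $c$ (Theorem 4).
- In terms of a smoothness constant $L$ and the initially missing norm $m_0$, the worst-case suboptimality after $k$ rounds is, up to universal constants and for every $c>0$,
$$L\,m_0^2\Big/\Big(\sum_{i=0}^k c^{2i/3}\Big)^3 .$$
An averaged dual point certifies the same rate (Theorems 8 and 14).
- In terms of the norm of the whole solution, any slope below one degrades the rate from $k^{-3}$ to $k^{-1}$, up to logarithmic factors (Theorem 15).
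- The classical strong rule has a sharp guarantee that is valid for every design, and its KKT post-processing has worst-case rate $k^{-3}$ (Propositions 6 and 11).

The closest earlier guarantee is that of Blitz (Johnson and Guestrin, 2015, 2018). It converges linearly by keeping every constraint that meets a region whose size is proportional to the square root of a duality gap. For $c>1$, we obtain linear convergence with a band whose width is at most proportional to the gap of the rescaled residual, rather than to its square root (Proposition 9). Other related work is discussed in Section 4.5.

Section 3 defines the rule and Section 4 analyzes it, including with inexact solvers. Section 5 specializes it to standard estimators. Section 6 constructs the problems that attain our bounds.

## 2. Notation and Background on Optimization

We follow the notation of Ndiaye et al. (2017). The design matrix is $X\in\mathbb R^{n\times p}$, and $\mathcal G$ is a partition of the features into groups. We write $\beta_g$ and $X_g$ for the restrictions to a group, $\operatorname{supp}(\beta)=\{g:\beta_g\neq0\}$, and $(t)_+=\max(t,0)$. For $\lambda>0$ we consider

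$$\hat\beta^{(\lambda)}\in\arg\min_{\beta\in\mathbb R^p}P_\lambda(\beta),\qquad P_\lambda(\beta):=f(X\beta)+\lambda\Omega(\beta),\qquad \Omega(\beta)=\sum_{g\in\mathcal G}\Omega_g(\beta_g).$$

Each $\Omega_g$ is a norm with dual norm $\Omega_g^D$, and $\Omega^D(\xi)=\max_g\Omega_g^D(\xi_g)$. The loss $f$ is convex, bounded below, and has a $1/\gamma$-Lipschitz gradient. We normalize it so that $\inf f=0$, and set

$$\sigma:=\max_{g\in\mathcal G}\ \max_{\|u\|_2=1}\Omega_g^D(X_g^\top u),\qquad L:=\sigma^2/\gamma .$$

The dual objective $D_\lambda(\theta)=-f^*(-\lambda\theta)$ is concave, with $D_\lambda(0)=0$. A point $\theta$ is dual feasible when $\Omega^D(X^\top\theta)\le1$, which the rescaling $\Theta(z)=z/\max(1,\Omega^D(X^\top z))$ enforces. The duality gap is $\operatorname{Gap}_\lambda(\beta,\theta)=P_\lambda(\beta)-D_\lambda(\theta)$.

The *residual* of $\beta$ is $\rho(\beta):=-\nabla f(X\beta)$. The equality case of the Fenchel-Young inequality gives

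$$D_\lambda(\rho(\beta)/\lambda)=f(X\beta)+\langle\rho(\beta),X\beta\rangle. \tag{1}$$

The *excess* of a group at $\rho\in\mathbb R^n$ is

$$h_g(\rho):=\Omega_g^D(X_g^\top\rho)-\lambda .$$

This function is convex and $\sigma$-Lipschitz. A group with positive excess is a *violator*. A *restricted solution* on $\mathcal W\subseteq\mathcal G$ is a minimizer of $P_\lambda$ subject to $\operatorname{supp}(\beta)\subseteq\mathcal W$.

We need two standard facts.

**Proposition 1 (Optimality Conditions)** *(see Bach et al., 2012, Section 1) A vector $\beta$ supported in $\mathcal W$ is a restricted solution on $\mathcal W$ if and only if $X_g^\top\rho(\beta)\in\lambda\,\partial\Omega_g(\beta_g)$ for all $g\in\mathcal W$. In that case $h_g(\rho(\beta))\le0$ on $\mathcal W$, with equality on $\operatorname{supp}(\beta)$, and $\langle\rho(\beta),X\beta\rangle=\lambda\Omega(\beta)$. Hence $D_\lambda(\rho(\beta)/\lambda)=P_\lambda(\beta)$.*

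**Proposition 2 (Weak Duality without Feasibility)** *For all $\beta\in\mathbb R^p$ and $\rho\in\mathbb R^n$,*

$$D_\lambda(\rho/\lambda)-P_\lambda(\beta)+\frac\gamma2\|\rho-\rho(\beta)\|_2^2\le\sum_{g\in\mathcal G}\Omega_g(\beta_g)\,h_g(\rho). \tag{2}$$

**Proof** The conjugate $f^*$ is $\gamma$-strongly convex (Hiriart-Urruty and Lemaréchal, 1993, Theorem X.4.2.2). So is $\rho\mapsto f(X\beta)+f^*(-\rho)+\langle\rho,X\beta\rangle$, which attains its minimum value $0$ at $\rho(\beta)$. It is therefore at least $\frac\gamma2\|\rho-\rho(\beta)\|_2^2$. Conclude with $\langle\rho,X\beta\rangle\le\sum_g\Omega_g(\beta_g)\Omega_g^D(X_g^\top\rho)$. ∎

Applying (2) to one restricted solution and the residual of another shows that all restricted solutions on a given set have the same residual.

## 3. Dynamic Strong Framework

### 3.1 From a Warm Start to a Rule

Let $\lambda<\lambda'\le\lambda_{\max}:=\Omega^D(X^\top\rho(0))$, and let $\theta$ be the dual solution at $\lambda'$. The strong warm start solves the problem restricted to

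$$\mathcal{STG}(\theta,\lambda,\lambda')=\Big\{g\in\mathcal G:\ \Omega_g^D(X_g^\top\theta)\ge\frac{2\lambda-\lambda'}{\lambda'}\Big\}.$$

We iterate this step, and leave the slope as a parameter.

**Definition 3 (Dynamic Strong Rule with Slope $c\ge0$)** *Let $\beta_0$ be a restricted solution, on any set, for some parameter $\lambda'\ge\lambda$. At round $k\ge0$, put $\rho_k=\rho(\beta_k)$ and $v_k=\max_g h_g(\rho_k)$. Stop if $v_k\le0$. Otherwise, let $\beta_{k+1}$ be a restricted solution for the parameter $\lambda$ on*

$$\mathcal W_{k+1}:=\{g\in\mathcal G:\ h_g(\rho_k)\ge-c\,v_k\}. \tag{3}$$

Write $\alpha_k=\lambda+v_k$ and $\theta_k=\Theta(\rho_k/\lambda)=\rho_k/\alpha_k$. For $c=1$, the set (3) is exactly $\mathcal{STG}(\theta_k,\lambda,\alpha_k)$. For $c=0$, it consists of the violators and the saturated constraints. Possible starting points include $0$, the previous solution on a path, and the active warm start of Ndiaye et al. (2017, Section 4.4).

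By (1) and Proposition 1, applied with $\lambda'$ when $k=0$, every iterate satisfies

$$D_\lambda(\rho_k/\lambda)\ge P_\lambda(\beta_k)\qquad\text{and}\qquad h_g(\rho_k)\ge0\ \text{ for } g\in\operatorname{supp}(\beta_k). \tag{4}$$

If $v_k\le0$, then (2) and (4) show that $\beta_k$ is optimal. When analyzing round $k$, we therefore assume $v_0,\dots,v_k>0$.

### 3.2 The Discarded Mass

Fix a solution $\hat\beta=\hat\beta^{(\lambda)}$, and put $\hat\rho=\rho(\hat\beta)$, $R=\Omega(\hat\beta)$ and $e_k=P_\lambda(\beta_k)-P_\lambda(\hat\beta)$. The *mass* of a set $\mathcal S$ of groups is

$$m(\mathcal S):=\sum_{g\in\mathcal S}\Omega_g(\hat\beta_g)\le R .$$

Let $\mathcal V_k$ be the set of violators at $\rho_k$. Define $\mathcal O_0=\mathcal V_0$, $\mathcal O_k=\mathcal G\setminus\mathcal W_k$ for $k\ge1$, and $m_k=m(\mathcal O_k)$. A safe rule would guarantee $m_k=0$ for $k\ge1$. The strong rule has the following weaker property.

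**Theorem 4 (Mass Inequality)** *For every $c\ge0$,*

$$e_k+\frac{v_k^2}{2L}\le v_k\,(m_k-c\,m_{k+1}). \tag{5}$$

*In particular, $c\,m_{k+1}<m_k$ and $e_k\le Lm_k^2/2$.*

**Proof** We first claim that, for every group $g$,

$$h_g(\rho_k)\le v_k\big(\mathbb 1_{\{g\in\mathcal O_k\}}-c\,\mathbb 1_{\{g\in\mathcal O_{k+1}\}}\big). \tag{6}$$

If $g\in\mathcal O_{k+1}$, this follows from (3). Otherwise, it follows from $h_g(\rho_k)\le v_k$ and the inclusion $\mathcal V_k\subseteq\mathcal O_k$, which holds by Proposition 1 for $k\ge1$.

Now apply (2) to $(\hat\beta,\rho_k)$. With (4) and (6), this gives

$$e_k+\frac\gamma2\|\rho_k-\hat\rho\|_2^2\le v_k(m_k-c\,m_{k+1}).$$

Some group has excess $v_k$ at $\rho_k$, and its excess at $\hat\rho$ is nonpositive. Thus $\|\rho_k-\hat\rho\|_2\ge v_k/\sigma$, which proves (5). Finally, $v_km_k-v_k^2/(2L)\le Lm_k^2/2$. ∎

This explains the role of the unit slope. Weighted by the optimal coefficients, the excesses have a nonnegative sum. A violator contributes at most $v_k$ per unit of mass, while a discarded group contributes less than $-cv_k$. For $c\ge1$, the mass that leaves the working set is therefore smaller than the mass that enters it.

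**Lemma 5 (Descent)** *If $\beta_{k+1}$ is a restricted solution on a set containing $\operatorname{supp}(\beta_k)\cup\mathcal V_k$, then $e_k-e_{k+1}\ge v_k^2/(2L)$. By (4), this applies to Definition 3.*

**Proof** Apply (2) to $(\beta_k,\rho_{k+1})$. The right-hand side is nonpositive and $D_\lambda(\rho_{k+1}/\lambda)=P_\lambda(\beta_{k+1})$, so $e_k-e_{k+1}\ge\frac\gamma2\|\rho_k-\rho_{k+1}\|_2^2$. A group with excess $v_k$ at $\rho_k$ has nonpositive excess at $\rho_{k+1}$. Hence $\|\rho_k-\rho_{k+1}\|_2\ge v_k/\sigma$. ∎

### 3.3 Outline of the Algorithm

A stopping criterion requires a dual feasible point. For $c>0$, we average the residuals with the weights that make (6) telescope:

$$A_k=\sum_{i=0}^k\frac{c^i}{v_i},\qquad\bar\rho_k=\frac1{A_k}\sum_{i=0}^k\frac{c^i}{v_i}\,\rho_i,\qquad\bar\theta_k=\Theta(\bar\rho_k/\lambda). \tag{7}$$

The vector $X^\top\bar\rho_k$ is the same running average of the vectors $X^\top\rho_i$. Each round of Algorithm 1 thus makes a single pass over the whole design.

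---
**Algorithm 1** Dynamic strong rule

**Input:** $X$, $f$, $\lambda$, slope $c>0$, tolerance $\epsilon$, starting point $\beta_0$

**for** $k=0,1,2,\dots$ **do**

1. Compute $X^\top\rho_k$ and $v_k$. Stop if $v_k\le0$.
2. Update $\bar\theta_k$ by (7). Stop if $\operatorname{Gap}_\lambda(\beta_k,\bar\theta_k)\le\epsilon$.
3. Set $\mathcal W_{k+1}=\{g:\Omega_g^D(X_g^\top\rho_k)\ge\lambda-cv_k\}$.
4. Compute a restricted solution $\beta_{k+1}$ on $\mathcal W_{k+1}$.

**Output:** $\beta_k$

---

## 4. Screening Strategies and Theoretical Analysis

### 4.1 Sequential Strong Rules

When $\beta_0$ is the previous solution and $c=1$, the first round is the classical sequential strong rule. Its errors can be bounded without any assumption on the design.

**Proposition 6 (Mass Lost by the Sequential Rule)** *Let $\lambda<\lambda'\le\lambda_{\max}$ and $\beta_0=\hat\beta^{(\lambda')}$. Then*

$$m_1\le\frac{\Omega(\hat\beta^{(\lambda)})-\Omega(\hat\beta^{(\lambda')})}{1+c}. \tag{8}$$

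*In particular, along any grid $\lambda_{\max}\ge\lambda_0>\dots>\lambda_T$, the masses wrongly discarded by the strong rule sum to at most $\Omega(\hat\beta^{(\lambda_T)})/2$.*

**Proof** Here $v_0=\lambda'-\lambda$, and (1) gives $D_\lambda(\rho_0/\lambda)=P_\lambda(\beta_0)+v_0\Omega(\beta_0)$. The excesses are at most $v_0$ on $\mathcal W_1$ and at most $-cv_0$ elsewhere. Applying (2) to $(\hat\beta,\rho_0)$ yields

$$v_0\,\Omega(\beta_0)\le v_0(R-m_1)-c\,v_0\,m_1,$$

which is (8). Along a grid, these bounds telescope. ∎

The factor $1/(1+c)$ cannot be improved (Theorem 14).

### 4.2 Dynamic Strong Rules

To turn Theorem 4 into a sharp rate we use the next lemma. Its Hölder step is of the kind used by Monteiro and Svaiter (2013) for accelerated proximal methods.

**Lemma 7** *Suppose that $v_i>0$ and $e_i-e_{i+1}\ge v_i^2/(2L)$ for $0\le i\le k$, with $e_{k+1}\ge0$. Let $\kappa_0,\dots,\kappa_k>0$ satisfy $\sum_{i=0}^k\kappa_ie_i/v_i\le M$. Then $A=\sum_{i=0}^k\kappa_i/v_i$ satisfies*

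$$e_k\le\frac MA\qquad\text{and}\qquad A\ge\frac1{8LM}\Big(\sum_{i=0}^k\kappa_i^{2/3}\Big)^3 .$$

**Proof** The first claim holds because $(e_i)$ decreases. Put $a_i=\kappa_i/v_i$ and $s_l=a_0+\dots+a_l$, with $s_{-1}=0$. Since $e_i\ge\sum_{l=i}^kv_l^2/(2L)$, exchanging the sums gives $\sum_{l}s_lv_l^2\le2LM$. Moreover, $a_l/\sqrt{s_l}\le2(\sqrt{s_l}-\sqrt{s_{l-1}})$. Hölder's inequality then yields

$$\sum_{l=0}^k\kappa_l^{2/3}=\sum_{l=0}^k(s_lv_l^2)^{1/3}\Big(\frac{a_l}{\sqrt{s_l}}\Big)^{2/3}\le(2LM)^{1/3}(2\sqrt A)^{2/3}.$$

Cubing both sides concludes the proof. ∎

**Theorem 8 (Convergence Rates)** *Let $S_k(c)=\sum_{i=0}^kc^{2i/3}$. For every $c>0$,*

$$e_k\le\frac{8Lm_0^2}{S_k(c)^3}\qquad\text{and}\qquad\operatorname{Gap}_\lambda(\beta_k,\bar\theta_k)\le\frac{f(0)}\lambda\cdot\frac{8Lm_0}{S_k(c)^3}. \tag{9}$$

*For $0\le c\le1$, one also has*

$$e_k\le\frac{8LR^2\,\big(1+(1-c)k\big)^2}{(k+1)^3}. \tag{10}$$

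**Proof** Multiply (5) at round $i$ by $c^i/v_i$ and sum over $i\le k$. This gives $\sum_ic^ie_i/v_i\le m_0$. Lemmas 5 and 7, with $\kappa_i=c^i$, prove the first bound in (9), as well as $1/A_k\le8Lm_0/S_k(c)^3$.

The same weighted sum of (6), together with the convexity of $h_g$, gives $h_g(\bar\rho_k)\le1/A_k$ for every $g$. Hence $\bar\theta_k=s\bar\rho_k/\lambda$ for some $s\in(0,1]$ with $1-s\le1/(\lambda A_k)$. By concavity, (4) and Lemma 5,

$$D_\lambda(\bar\theta_k)\ge s\,D_\lambda(\bar\rho_k/\lambda)+(1-s)D_\lambda(0)\ge s\min_{i\le k}P_\lambda(\beta_i)=s\,P_\lambda(\beta_k).$$

The gap is thus at most $P_\lambda(\beta_k)/(\lambda A_k)$. Since $P_\lambda(\beta_k)\le P_\lambda(\beta_0)\le P_{\lambda'}(\beta_0)\le f(0)$, the second bound follows.

For $c\le1$, sum (5) with weights $1/v_i$ instead. This gives $\sum_{i\le k}e_i/v_i\le m_0+(1-c)\sum_{i=1}^km_i\le R(1+(1-c)k)$. Lemma 7 with $\kappa_i=1$ proves (10). ∎

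Since $S_k(1)=k+1$ and $S_k(c)^3\ge c^{2k}$, these bounds give the three regimes of the abstract. They involve neither the dimensions nor a condition number.

By Lemma 5 no working set occurs twice, so the rule stops after finitely many rounds for every $c\ge0$. For $c>1$, Theorem 4 bounds this number. As long as $v_k>0$, one has $0<m_k\le c^{-k}m_0$. An exact solution is therefore reached after at most $1+\log_c(m_0/\beta_{\min})$ restricted solves, where $\beta_{\min}$ is the smallest nonzero $\Omega_g(\hat\beta_g)$.

### 4.3 Comparison with Gap Safe Spheres

A rule that keeps everything converges in one round, so a rate must be weighed against what is kept. Dividing (3) by $\alpha_k$ gives

$$\mathcal W_{k+1}=\big\{g:\ \Omega_g^D(X_g^\top\theta_k)\ge1-(1+c)\,v_k/\alpha_k\big\}.$$

When all blocks $X_g$ have the same operator norm $\sigma$, the Gap Safe active set has the same form. Its width is $\sigma r_k$ instead of $(1+c)v_k/\alpha_k$, where $r_k=\sqrt{2\operatorname{Gap}_\lambda(\beta_k,\theta_k)/(\gamma\lambda^2)}$ is the Gap Safe radius.

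**Proposition 9 (Width of the Working Sets)** *For $k\ge1$,*

$$\frac{v_k}{\alpha_k}\le\frac{\sqrt{2Le_k}}\lambda\le\sigma r_k\qquad\text{and}\qquad\frac{v_k}{\alpha_k}\le\frac{\operatorname{Gap}_\lambda(\beta_k,\theta_k)}{\lambda\,\Omega(\beta_k)}=\frac{\gamma\lambda}{2\,\Omega(\beta_k)}\,r_k^2 .$$

**Proof** The first chain follows from Lemma 5, $\alpha_k\ge\lambda$ and $e_k\le\operatorname{Gap}_\lambda(\beta_k,\theta_k)$. For the second, note that $\beta_k\ne0$ because $P_\lambda(\beta_k)<f(0)$. On $\operatorname{supp}(\beta_k)$, Proposition 1 gives $h_g(\lambda\theta_k)=-\lambda v_k/\alpha_k$. It remains to apply (2) to $(\beta_k,\lambda\theta_k)$. ∎

Linear convergence is thus obtained from a sphere test whose radius is at most of the order of the *square* of the Gap Safe radius.

### 4.4 Inexact Solvers

Rules that rely on exact solutions need care in practice (Ndiaye et al., 2017, Remark 10). For $c>1$, a floor on the width removes this difficulty.

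Let $\epsilon>0$. Suppose that round $k\ge0$ provides a pair $(\beta_k,\rho_k)$, where $\rho_k$ need not be the residual of $\beta_k$, such that

$$h_g(\rho_k)\le0\ \text{ for }g\in\mathcal W_k,\qquad P_\lambda(\beta_k)-D_\lambda(\rho_k/\lambda)\le\epsilon. \tag{11}$$

Any solver run on $\mathcal W_k$ and stopped at duality gap $\epsilon$ returns such a pair. For $k=0$, one may take $\mathcal W_0=\emptyset$ and $(\beta_0,\rho_0)=(\check\beta,\lambda'\check\theta)$, where $(\check\beta,\check\theta)$ has gap at most $\epsilon$ at some $\lambda'\ge\lambda$. Define $\mathcal W_{k+1}$ by (3), with $v_k$ replaced by

$$v_k^+=\max\big(v_k,\sqrt{2L\epsilon}\big).$$

**Proposition 10 (Stability)** *If $c>1$ and (11) holds at each round, then for all $k\ge0$,*

$$e_k\le LR^2c^{-2k}+\Big(1+\frac1{2(c-1)^2}\Big)\epsilon .$$

**Proof** Take $\mathcal O_k=\mathcal G\setminus\mathcal W_k$ for all $k\ge0$. Then (6) holds with $v_k^+$ in place of $v_k$, so (2) gives $-\epsilon\le v_k^+(m_k-cm_{k+1})$. Hence $cm_{k+1}\le m_k+\sqrt{\epsilon/(2L)}$, and by induction

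$$m_k\le c^{-k}R+\frac{\sqrt{\epsilon/(2L)}}{c-1}.$$

Put $v=(v_k)_+$. We have $h_g(\rho_k)\le v\,\mathbb 1_{\{g\in\mathcal O_k\}}$ and $\|\rho_k-\hat\rho\|_2\ge v/\sigma$. Using (2) again,

$$e_k-\epsilon\le v\,m_k-\frac{v^2}{2L}\le\frac{Lm_k^2}2 .$$

Substitute the bound on $m_k$ and use $(a+b)^2\le2a^2+2b^2$. ∎

### 4.5 Alternative Strategies: a Brief Survey

#### 4.5.1 KKT Post-processing

The usual repair of an unsafe rule adds all violators and solves again, so that $\mathcal W_{k+1}=\mathcal W_k\cup\mathcal V_k$ (Tibshirani et al., 2012). Such loops terminate finitely (Kowalski et al., 2011), and the analysis of fully corrective greedy methods yields a rate $O(1/k)$ (Shalev-Shwartz et al., 2010; Jaggi, 2013). The true rate is cubic.

**Proposition 11 (Rate of Post-processing)** *Started from a restricted solution at $\lambda$ on any set $\mathcal W_0$, this loop satisfies*

$$e_k\le\frac{8L\,m(\mathcal G\setminus\mathcal W_0)^2}{(k+1)^3}.$$

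**Proof** By (2) and Proposition 1, $e_i\le v_i\,m(\mathcal V_i)$. The sets $\mathcal V_i$ are disjoint subsets of $\mathcal G\setminus\mathcal W_0$, so $\sum_ie_i/v_i\le m(\mathcal G\setminus\mathcal W_0)$. Apply Lemmas 5 and 7 with $\kappa_i=1$. ∎

When $\mathcal W_0$ is the strong active set, its missing mass is bounded by (8). The unit slope thus lets a solver forget its past working sets and still converge at the rate of one that never removes anything.

#### 4.5.2 Gap Based Working Sets

Blitz updates a feasible dual point by a line search toward each restricted dual solution. The point (7) is a combination of the same kind, with explicit weights. Massias et al. (2017) select working sets by shrinking the Gap Safe sphere or by prescribing their size. Cheng and Wong (2025) keep the support together with a limited number of violators, and bound the sizes of the resulting sets. We bound the width of the working sets and make no claim about their cardinality.

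#### 4.5.3 Other Slopes and Continuation

Slopes other than one already appear in the adaptive strong rule of Yi and Huang (2017), where the slope is estimated along the path. Continuation methods obtain linear rates by tuning a decreasing sequence of regularization parameters (Xiao and Zhang, 2013; Ndiaye and Takeuchi, 2021). In Algorithm 1, every restricted problem is solved at the target $\lambda$.

## 5. Dynamic Strong Rules for Popular Estimators

Algorithm 1 selects groups from the correlations $\Omega_g^D(X_g^\top\rho)$ alone. The constant $L$ enters only the bounds and the floor of Section 4.4. Table 1 gives both quantities for the estimators considered by Ndiaye et al. (2017).

| Estimator | $\Omega_g(\beta_g)$ | Correlation | Upper bound on $L$ |
|---|---|---|---|
| Lasso | $\lvert\beta_j\rvert$ | $\lvert X_j^\top\rho\rvert$ | $\max_j\lVert X_j\rVert_2^2$ |
| Group Lasso | $w_g\lVert\beta_g\rVert_2$ | $\lVert X_g^\top\rho\rVert_2/w_g$ | $\max_g\lVert X_g\rVert_2^2/w_g^2$ |
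| Sparse-Group Lasso | $\tau\lVert\beta_g\rVert_1+(1-\tau)w_g\lVert\beta_g\rVert_2$ | $\lVert X_g^\top\rho\rVert_{\epsilon_g}/\tilde w_g$ | $\max_g\lVert X_g\rVert_2^2/\tilde w_g^2$ |
| $\ell_1$ logistic regression | $\lvert\beta_j\rvert$ | $\lvert X_j^\top\rho\rvert$ | $\max_j\lVert X_j\rVert_2^2/4$ |
| Multi-task or multinomial regression | $\lVert \mathrm B_{j,:}\rVert_2$ | $\lVert X_j^\top\rho\rVert_2$ | $\max_j\lVert X_j\rVert_2^2$ |

Table 1: Ingredients of the rule. Here $\tilde w_g=\tau+(1-\tau)w_g$, and $\|\cdot\|_{\epsilon_g}$ is the norm in Proposition 17 of Ndiaye et al. (2017). In the last row, the parameter $\mathrm B$ and the residual are matrices.

**Remark 12** *The contraction of the mass does not require smoothness. For any finite convex loss that is bounded below, choose $\rho_k\in-\partial f(X\beta_k)$ satisfying the restricted optimality conditions. Then (4) and (6) still hold, and so does (2) without its quadratic term. Hence $e_k\le v_k(m_k-cm_{k+1})$. If $f$ is $M$-Lipschitz, then $v_k\le\sigma M$, and $e_k\le\sigma Mm_0c^{-k}$ for $c>1$. This covers the hinge and absolute deviation losses, whose duals are not strongly concave.*

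## 6. Worst-Case Instances

We now show that the rates above, and the threshold at $c=1$, are properties of the rule and not only of its analysis. All instances are Lasso problems, so $f(z)=\|y-z\|_2^2/2$, $\rho(\beta)=y-X\beta$, and $L$ is the largest squared column norm. All runs start from $\beta_0=0$. As usual for dimension-free lower bounds, the instance depends on the number $K$ of rounds.

### 6.1 A Chain of Features

In the first construction, each violator hides the next one just outside the working set. For $b=0$, it is a weighted version of the chain used by Nesterov (2004, Section 2.1.2).

Fix $K\ge1$, $b\ge0$, positive numbers $v_0,\dots,v_K$ and $\eta_0,\dots,\eta_K$, and $\lambda>b\max_kv_k$. Let $\delta_0,\dots,\delta_K$ be the canonical basis of $\mathbb R^{K+1}$, with the convention $\delta_{K+1}=0$. For $0\le k\le K$, set

$$H_k=v_k(\delta_k-b\,\delta_{k+1}),\qquad d_k=\sum_{l=k}^K\eta_l\,\delta_l,$$

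and let $H_{K+1}=d_{K+1}=0$. Let $X$ be the square matrix whose $k$-th row is $(H_k-H_{k+1})/\eta_k$. It is upper triangular with a positive diagonal, and $X^\top d_k=H_k$. Finally, put

$$y=\lambda X^{-\top}\mathbf 1+d_0,\qquad\beta^k=X^{-1}(d_0-d_k)\quad(0\le k\le K+1).$$

**Lemma 13** *The solution of this Lasso problem is $\hat\beta=\beta^{K+1}$, with coordinates*

$$\hat\beta_i=\sum_{l=i}^Kb^{\,l-i}\,\frac{\|d_l\|_2^2}{v_l}. \tag{12}$$

*The rule with any slope $c<b$ generates the iterates $\beta_k=\beta^k$. When $b=0$, so does the loop of Proposition 11 started from $\mathcal W_0=\emptyset$. In both cases $e_k=\|d_k\|_2^2/2$ and $\mathcal V_0=\{0\}$.*

**Proof** We have $X^\top\rho(\beta^k)=\lambda\mathbf 1+H_k$, which has positive entries. The vector of excesses at $\rho(\beta^k)$ is therefore $H_k$. For $k\le K$, the only violator is feature $k$, with excess $v_k$.

Since $X$ is upper triangular, $\beta^k$ is supported in $\{0,\dots,k-1\}$. For $l<k$, take the inner product of $X\beta^k=d_0-d_k$ with $d_l$. With the convention $\beta^k_{K+1}=0$, this gives

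$$v_l(\beta^k_l-b\,\beta^k_{l+1})=\eta_l^2+\dots+\eta_{k-1}^2>0 .$$

Backward induction shows that $\beta^k_l>0$ for all $l<k$. By Proposition 1, $\beta^k$ is a restricted solution on every set that contains $\{0,\dots,k-1\}$ and not $k$. It is the only one, since $X$ is invertible. The case $k=K+1$ gives $\hat\beta$ and (12).

Let $k<K$. If $c<b$, the rule applied at $\beta^k$ discards exactly feature $k+1$. If $b=0$, the loop has $\mathcal W_{k+1}=\{0,\dots,k\}$. In both cases the next iterate is $\beta^{k+1}$. For $k=K$, both methods keep all features.

Finally, $\lambda\|\beta^k\|_1=\langle\hat\rho,X\beta^k\rangle$ with $\hat\rho=\lambda X^{-\top}\mathbf 1$. Hence $P_\lambda(\beta^k)=\frac12\|\hat\rho\|_2^2+\langle\hat\rho,d_0\rangle+\frac12\|d_k\|_2^2$, which gives $e_k$. ∎

**Theorem 14 (Sharpness)**

*(i) For every $c>0$ and $K\ge1$, there is a Lasso problem on which the rule with slope $c$ has*
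$$e_K\ge\frac{Lm_0^2}{4000\,S_K(c)^3}>0 .$$

*(ii) For every $K\ge1$, there is a Lasso problem on which KKT post-processing started from $\mathcal W_0=\emptyset$ has*
$$e_K\ge\frac{LR^2}{384\,(K+1)^3}>0 .$$

*(iii) The factor $1/(1+c)$ in (8) is optimal.*

**Proof** For (i) and (ii), choose $\eta_k=\|H_k-H_{k+1}\|_2$. Each column of $X$ then has at most three nonzero entries, all of modulus at most one. Consequently,

$$L\le3,\qquad e_K=\frac{v_K^2}2,\qquad\|d_l\|_2^2\le4\sum_{k=0}^K\|H_k\|_2^2\quad\text{for all } l.$$

(i) Let $b>c$ and $S=S_{K-1}(b)$. Take $v_K=1$ and $v_l=b^{l/3}/\big((1+b)\sqrt S\big)$ for $l<K$. Then $e_K=1/2$ and $\sum_k\|H_k\|_2^2=1+(1+b^2)/(1+b)^2\le2$. By (12),

$$m_0=\hat\beta_0\le8\big(S^{3/2}+b\,S^{3/2}+b^K\big)\le24\,S_K(b)^{3/2},$$

because $S$, $b^{2/3}S$ and $b^{2K/3}$ are each at most $S_K(b)$. Thus $e_K\ge Lm_0^2/(3456\,S_K(b)^3)$. It remains to take $b$ close enough to $c$.

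(ii) Take $b=0$, $v_K=\sqrt K$ and $v_l=1$ for $l<K$. Then $e_K=K/2$ and $\|d_l\|_2^2\le8K$, so $R\le8K(K+1)$ by (12). Hence $LR^2/(K+1)^3\le192K=384\,e_K$.

(iii) Take $K=1$, $b>c$, $\eta_0=\eta_1=v_0=1$ and $\lambda'=\lambda_{\max}$. The rule discards the mass $\hat\beta_1=1/v_1$, while the norm of the solution increases from $0$ to $2+(1+b)/v_1$. Let $v_1\to0$, then $b\to c$. ∎

For $c<1$, the sums $S_K(c)$ are bounded. Part (i) then says that no number of rounds guarantees a suboptimality below a fixed fraction of $Lm_0^2$.

For $c>1$, (12) gives $\hat\beta_{i+1}\le\hat\beta_i/c$, so $R\le m_0\,c/(c-1)$. The rate $c^{-2k}$ is therefore also sharp when measured against $LR^2$.

### 6.2 Two Alternating Families

For $c\le1$, the chain may have $R$ much larger than $m_0$. To match (10), the same mass must be discarded many times. We use two families of features that take turns violating the constraints.

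**Theorem 15 (Lower Bound in Terms of the Norm)** *There is a universal constant $C>0$ such that, for all $c\in[0,1]$ and $K\ge1$, some Lasso problem with $4K$ features satisfies*

$$e_K\ge C\,\frac{LR^2\,\big(1+(1-c)K\big)^2}{K^3\log^2(K+1)}>0 .$$

**Proof** Put $N=2K$, $b=c+1/N$, $\ell=\lceil\log_2N\rceil+1$ and $B=\sum_{l<N}b^l$. Since $b\le1+1/N$, we have $B\le3N$. If $(1-c)N\ge2$, then also $B\le1/(1-b)\le2/(1-c)$. In all cases $(1-c)B\le6$, and so

$$B\,\big(1+(1-c)K\big)\le12K. \tag{13}$$

*Step 1: prescribed excesses.* For $0\le i<N$ and $0\le k\le N$, let

$$a_{ik}=\begin{cases}1,&\text{if }k\le i\text{ and }i-k\text{ is even},\\-b,&\text{if }k\le i\text{ and }i-k\text{ is odd},\\0,&\text{if }k>i.\end{cases}$$

We factor this matrix using the standard dyadic decomposition of prefixes. Consider the dyadic subintervals $I$ of $\{0,\dots,2^{\ell-1}-1\}$. Each point lies in $\ell$ of them, and each prefix $\{0,\dots,i\}$ is a disjoint union of at most $\ell$ of them. Index coordinates by pairs $(I,s)$ with $s\in\{0,1\}$, and define the following vectors, whose unspecified entries are zero:

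- For $k<N$, the vector $\omega_k$ has entry $1$ at $(I,k\bmod2)$ for each $I\ni k$. Set $\omega_N=0$.
- For each $I$ in the decomposition of $\{0,\dots,i\}$, the vector $\xi_i$ has entry $1$ at $(I,i\bmod2)$ and entry $-b$ at $(I,(i+1)\bmod2)$.

Then $\langle\xi_i,\omega_k\rangle=a_{ik}$, $\|\xi_i\|_2^2\le4\ell$ and $\|\omega_j-\omega_k\|_2^2\le2\ell$.

*Step 2: prescribed fitted values.* Add two scalar coordinates, and set

$$q_k=\big(\sqrt{5\ell k},\ \omega_0-\omega_k,\ 0\big),\qquad\Gamma_{jk}=\langle q_j,q_j-q_k\rangle\qquad(0\le j,k\le N).$$

Note that $q_0=0$ and $5\ell j\le\|q_j\|_2^2\le7\ell j$. Fix $j\ge1$. For $k<k'$, the Cauchy-Schwarz inequality gives

$$\Gamma_{jk}-\Gamma_{jk'}\ge5\ell\sqrt j\,(\sqrt{k'}-\sqrt k)-2\ell .$$

The factor $\sqrt j(\sqrt{k'}-\sqrt k)$ is at least $1/2$ when $k'=k+1\le j$, and at least $\sqrt2-1>2/5$ when $k=j$. Therefore

$$7\ell j\ge\Gamma_{j0}>\Gamma_{j1}>\dots>\Gamma_{jj}=0>\Gamma_{jk}\qquad(k>j).$$

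Let $u_{jk}=\sum_{l=k}^{j-1}b^{\,l-k}\Gamma_{jl}$, which is zero for $k\ge j$. By the last display, $u_{jk}$ is nonincreasing in $k$. The numbers $\pi_{ji}=u_{ji}-u_{j,i+2}$ are thus nonnegative, and they vanish for $i\ge j$. Telescoping within each parity class gives

$$\sum_i\pi_{ji}\,a_{ik}=u_{jk}-b\,u_{j,k+1}=(\Gamma_{jk})_+,\qquad\Pi_j:=\sum_i\pi_{ji}=u_{j0}+u_{j1}\le14\,\ell jB. \tag{14}$$

*Step 3: the Lasso problem.* Let

$$y=\big(29\lambda B\sqrt{\ell N/5},\ \omega_0,\ \lambda\big),\qquad\rho^k=y-q_k,\qquad R_j=\langle q_j,\rho^j\rangle/\lambda .$$

As $\lambda\to\infty$, $R_j$ tends to $29\,\ell B\sqrt{jN}$. Take $\lambda$ large enough that $28\le R_j/(\ell B\sqrt{jN})\le30$ for $1\le j\le N$. Then

$$M_j:=R_j-\Pi_j\ge14\,\ell jB\ge\max\big(\Pi_j,\|q_j\|_2\big).$$

The $2N$ columns of the design are

$$x_i=(0,\ \xi_i,\ 1)\quad(0\le i<N),\qquad z_j=\frac1{M_j}\Big(q_j-\sum_i\pi_{ji}\,x_i\Big)\quad(1\le j\le N).$$

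They satisfy $\|x_i\|_2\le\sqrt{5\ell}$ and $\|z_j\|_2\le1+\sqrt{5\ell}$, so $L\le20\ell$. From $\langle q_j,\rho^k\rangle=\lambda R_j+\Gamma_{jk}$ and (14), we obtain

$$\langle x_i,\rho^k\rangle-\lambda=a_{ik},\qquad\langle z_j,\rho^k\rangle-\lambda=\frac{\min(\Gamma_{jk},0)}{M_j}. \tag{15}$$

The right-hand sides are bounded independently of $\lambda$. Increasing $\lambda$ if necessary, all these inner products are positive, and (15) lists the excesses at $\rho^k$. The violators at $\rho^k$ are thus the $x_i$ with $i\ge k$ and $i-k$ even. For $k<N$, the largest excess equals $1$.

*Step 4: the trajectory.* Put $\beta^0=0$. For $j\ge1$, let $\beta^j$ give weight $\pi_{ji}$ to $x_i$ for $i<j$, weight $M_j$ to $z_j$, and zero to all other columns. Then $X\beta^j=q_j$ and $\|\beta^j\|_1=R_j$. By (15), every column used by $\beta^j$ has inner product $\lambda$ with $\rho^j$. Hence $\beta^j$ is a restricted solution on any set that contains $x_0,\dots,x_{j-1},z_j$ and no violator at $\rho^j$. There is no violator at $\rho^N$, so $\beta^N$ is optimal. All Lasso solutions have the same residual and hence the same norm, which gives $R=R_N\le30\,\ell BN$.

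We have $\rho_0=y=\rho^0$. Suppose that $\rho_k=\rho^k$ for some $k<N$. The columns $x_0,\dots,x_k,z_{k+1}$ have nonnegative excess, so the rule keeps them. Every violator at $\rho^{k+1}$ has excess $-b<-c$ at $\rho^k$, so the rule discards it. Thus $\beta^{k+1}$ is a restricted solution on $\mathcal W_{k+1}$, and uniqueness of the residual gives $\rho_{k+1}=\rho^{k+1}$.

It follows that $P_\lambda(\beta_k)=\frac12\|\rho^k\|_2^2+\langle q_k,\rho^k\rangle=\frac12\|y\|_2^2-\frac12\|q_k\|_2^2$. Consequently,

$$e_K=\frac{\|q_N\|_2^2-\|q_K\|_2^2}2\ge\frac32\,\ell K,\qquad\text{while}\qquad LR^2\le72000\,\ell^3B^2K^2 .$$

Combining these two bounds with (13) and $\ell=O(\log(K+1))$ proves the theorem. ∎

## 7. Conclusion

Once made dynamic, the strong rule is a convergent working set method for every design, and its unit slope marks a sharp threshold. It is the smallest slope for which the wrongly discarded mass can never increase. Any larger slope gives linear convergence, which is stable under inexact solves, and any smaller slope leaves essentially the $1/k$ rate of greedy methods.

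Our bounds match up to universal constants in terms of the initially missing mass. In terms of the norm of the solution, a squared logarithm remains between the upper and lower bounds for $c\le1$. The results count passes over the full design. The cost of the restricted problems, and hence the best slope in practice, is left to a numerical study.
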